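\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title[Self-assembly solves entropic optimal transport]{Self-assembly solves entropic optimal transport at a universal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Entropy-regularized optimal transport, or the static Schr\"odinger bridge problem, asks for the minimizer of a free energy.
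Srinivasan and Slotine recently asked whether some natural system solves it by relaxing to equilibrium.
We show that reversible self-assembly does so, at a rate that does not depend on the problem.
Molecules of $k$ species, distributed according to the $k$ marginals, bind by mass action with rate constant $\kappa e^{-c/\varepsilon}$ and unbind at unit rate.
The equilibrium converges to the entropic optimal plan as $\kappa\to\infty$.
For every nonnegative cost, all marginals, and all $\varepsilon$, $\kappa$ and $k$, the kinetics satisfies a logarithmic Sobolev inequality with the optimal constant $1$, so its excess free energy decays as $e^{-t}$.
Our main theorem shows that this persists in the stochastic system with $N$ molecules of each species.
Its log-Sobolev constant is bounded below, uniformly in the cost, when $\kappa\le N^\gamma$ with $\gamma<1$, and it is at least $1-o(1)$ when $\kappa=N^{o(1)}$.
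This follows from a new entropy inequality for random matchings in hypergraphs.
We deduce cutoff at time $\log N$, and a dimension-free bound on the distance between the assembled complexes and the optimal plan.
\end{abstract}

\maketitle

\section{Introduction}

Schr\"odinger's problem is to find the most probable history of a cloud of independent particles that has been observed at two or more times \cite{leonard}.
Once the motion between observations is integrated out, it becomes a static problem.
Given the snapshots $\mu_1,\dots,\mu_k$, one looks for the coupling $\pi_*$ that attains
\begin{equation}\label{eq:eot}
 \mathrm{OT}_\varepsilon=\min_{\pi\in\Pi(\mu_1,\dots,\mu_k)}\ \int c\,d\pi+\varepsilon H(\pi|\mu_1\otimes\dots\otimes\mu_k),
\end{equation}
where $H$ is relative entropy and $e^{-c/\varepsilon}$ encodes the prior dynamics.
This is entropic optimal transport.
The objective is a free energy at temperature $\varepsilon$, but its minimizer is normally found by an algorithm, Sinkhorn's iteration, and not by a physical process.

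Srinivasan and Slotine \cite{ss} showed that the continuous-time Sinkhorn flow has much of the structure of such a process.
It is a gradient flow of entropy and obeys a de Bruijn identity.
It converges exponentially whenever a logarithmic Sobolev inequality (LSI) holds along it, and they derive this inequality from a curvature condition together with a sign condition on a third moment.
They then ask whether there are natural systems that provably solve \eqref{eq:eot}, and what such a system would look like microscopically.

For Sinkhorn's method, the rate of convergence necessarily depends on the data.
Contraction factors $1-\Theta(\varepsilon)$ are known under convexity and regularity assumptions, and Gaussian marginals show that this order cannot be improved \cite{cdv,ccgt}.
When the cost may be infinite, the sharp rate can be polynomial \cite{wang}.
The Poincar\'e constants obtained in \cite{bd} for finite-state flows come from a compactness argument.
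The projected Langevin dynamics of \cite{clp}, a mean-field diffusion that solves \eqref{eq:eot}, is shown there to converge exponentially at high temperature under convexity assumptions on the marginals.

In this work we consider a chemical system.
Put $k$ species of molecules in a well-mixed vessel, with the types of species $i$ distributed according to $\mu_i$, and allow the reactions
\begin{equation}\label{eq:reaction}
 A_1(x_1)+\dots+A_k(x_k)\ \rightleftharpoons\ A(x_1,\dots,x_k),
\end{equation}
with forward rate constant $\kappa e^{-c(x)/\varepsilon}$ and backward rate constant $1$.
For $k=2$ this is ordinary reversible binding.
Conservation of matter enforces the marginal constraints, and the concentration $\pi$ of complexes is the transport plan.
At equilibrium, the logarithms of the free fractions play the role of Schr\"odinger potentials.

The equilibrium side of this picture is classical.
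Mass-action equilibria are entropy projections \cite{hj}, and this underlies the computation of nucleic acid equilibria \cite{dirks}, the Choo--Siow model of matching markets \cite{cs}, and molecular schemes for maximum likelihood estimation \cite{gopal}.
What matters for computation is the speed of relaxation.
Entropy production inequalities are known for broad classes of finite reaction networks \cite{mhm,dft}, with constants that depend on the network, the rate constants and the masses.
They give no control as the number of types grows or the temperature falls.

We prove that for \eqref{eq:reaction} there is no such dependence.
The excess free energy $\cH$ satisfies
\begin{equation}\label{eq:intro1}
 \cH(\pi_t)\le e^{-t}\,\cH(\pi_0)
\end{equation}
on arbitrary probability spaces, for every cost with values in $[0,\infty]$ and all $\varepsilon,\kappa,k$, and the rate $1$ is optimal (Theorem~\ref{thm:lsi}).
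The proof is short, because the entropy production turns out to dominate a duality gap.

The harder question, in the tradition of Kac \cite{kac}, is whether a finite stochastic system inherits this rate.
With $N$ molecules of each species, the state is a random matching in a $k$-partite hypergraph.
All molecules may have different types, so the system is not a small perturbation of a fixed finite-dimensional rate equation.
Our main result (Theorem~\ref{thm:micro}) is that, once $N\ge k^2e^{8k}\kappa$ and $\kappa\ge1$, the law $Q_t$ of this matching approaches its Gibbs measure $G$ according to
\begin{equation}\label{eq:intro2}
 H(Q_t|G)\le e^{-\alpha_Nt}H(Q_0|G),\qquad
 \alpha_N=\Big(1-\frac{\log(e\kappa)}{\log(eN/k^2)}\Big)^{4k},
\end{equation}
for every cost and every initial law.
In particular, $\alpha_N$ tends to the sharp macroscopic constant $1$ when $\kappa=N^{o(1)}$.

The closest earlier work on \eqref{eq:intro2} concerns Glauber dynamics on downward closed set systems.
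The criterion of \cite{cccyz}, reproved in \cite{gobel} by the Bochner method of \cite{bcdp}, gives our system a spectral gap.
The entropy inequalities of \cite{cccyz,cw} require a strongly log-concave generating polynomial, which matchings generally do not have.
As Chen and Wang point out \cite{cw}, the weaker condition that suffices for the gap is not preserved by large external fields, and entropy is sensitive to such fields.
For graphs ($k=2$) at any fixed activity, degree-free spectral independence \cite{ccz} and near-linear mixing \cite{my} were established recently.
For $k\ge3$ and large $\kappa$, our system lies far outside the uniqueness regime in which correlation decay applies \cite{syz}.
We know of no earlier entropy inequality that is uniform in $N$ in this regime, and of none with the sharp constant even for $k=2$.
The new step is to dominate large fields on complexes by large fields on single molecules, in which the logarithm of the partition function is exactly concave.

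The results come in three parts.
The first proves \eqref{eq:intro1} and an exact Bakry--\'Emery identity.
The second identifies the strong-binding limit with the solution of \eqref{eq:eot}, and gives a variant of the kinetics that converges to $\pi_*$ itself at the same rate.
The third proves \eqref{eq:intro2} and deduces cutoff and an error bound at finite $N$.
We end with two applications and a discussion of the limitations.

\section{Background}

\subsection{Notation}
For a finite measure $a$ we write $|a|$ for its mass, and $a^i$ for its $i$th marginal when it lives on a product.
The total variation norm is $\norm{\cdot}_1$, normalized to agree with the $L^1$ norm of densities.
With $\phi(r)=r\log r-r+1\ge0$, the relative entropy of finite measures is
\[
 H(a|b)=\int\phi\Big(\frac{da}{db}\Big)db\quad\text{if }a\ll b,\qquad H(a|b)=+\infty\quad\text{otherwise.}
\]
For numbers we write the same quantity as $\Phi(a|b)=a\log(a/b)-a+b$.
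Pinsker's inequality $\norm{a-b}_1^2\le2H(a|b)$ holds whenever $|a|,|b|\le1$.

\subsection{Entropic optimal transport}\label{sec:eot}
Let $k\ge2$ and let $(X_i,\mu_i)$, $1\le i\le k$, be probability spaces.
Put $X=\prod_iX_i$ and $\mu=\bigotimes_i\mu_i$.
For a measurable cost $c:X\to[0,\infty]$ and $\varepsilon>0$, set
\[
 R=e^{-c/\varepsilon}\mu,\qquad J(\pi)=\int\log\frac{d\pi}{dR}\,d\pi,
\]
with $J(\pi)=+\infty$ unless $\pi\ll R$.
On couplings, the objective in \eqref{eq:eot} is $\varepsilon J$.
We write $J_*=\mathrm{OT}_\varepsilon/\varepsilon$.

On subprobability measures, $J$ is strictly convex where it is finite.
It is lower semicontinuous in $L^1(R)$ by Fatou's lemma, hence weakly lower semicontinuous.
Its sublevel sets are uniformly integrable, hence weakly compact.
If $J_*<\infty$, there is therefore a unique optimal coupling $\pi_*$.
Csisz\'ar's inequality \cite[Theorem 2.2]{csiszar} states that
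\begin{equation}\label{eq:csiszar}
 H(\pi|\pi_*)\le J(\pi)-J_*\quad\text{for every coupling }\pi.
\end{equation}

\subsection{Definitions}

\begin{definition}[Assembly kinetics]
A \emph{state} is a measure $\pi$ on $X$ with $\pi^i\le\mu_i$ for all $i$.
Its \emph{free fractions} are the functions $m_i=1-d\pi^i/d\mu_i$, with values in $[0,1]$.
Given $\kappa>0$ and bounded functions $a_i\ge0$ on $X_i$, let
\[
 s_a=\kappa\,(a_1\otimes\dots\otimes a_k)\,R .
\]
The law of mass action for \eqref{eq:reaction} is
\begin{equation}\label{eq:kinetics}
 \partial_t\pi=s_m-\pi.
\end{equation}
The \emph{free energy} and the \emph{entropy production} of a state are
\[
 F(\pi)=H(\pi|\kappa R)+\sum_iH(m_i\mu_i|\mu_i),\qquad
 I(\pi)=H(\pi|s_m)+H(s_m|\pi).
\]
\end{definition}

The first variation of $F$ is the chemical affinity $\log(d\pi/ds_m)$.
Thus \eqref{eq:kinetics} is formally the gradient flow of $F$ whose Onsager operator is multiplication by the logarithmic mean of $\pi$ and $s_m$, as in \cite{mielke}.

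\begin{definition}[Gas of complexes]\label{def:gas}
Let $V$ be a finite set of molecules.
Let $E$ be a family of subsets $e\subseteq V$ with $2\le|e|\le k$, called complexes, with activities $\lambda_e>0$.
A \emph{matching} is a set $M\subseteq E$ of pairwise disjoint complexes.
A set of molecules is \emph{free} in $M$ if it meets no member of $M$.
If $e$ is free, we write $M+e$ for $M\cup\{e\}$.
The \emph{gas} is the Markov chain in which each $e\in M$ is removed at rate $1$ and each free $e$ is added at rate $\lambda_e$.
It is reversible for
\[
 G(M)=\frac1Z\prod_{e\in M}\lambda_e .
\]
For $\kappa,\delta>0$, we call it a \emph{$(\kappa,\delta)$-gas} if
\begin{equation}\label{eq:kd}
 \sum_{e\ni u}\lambda_e\le\kappa\quad(u\in V),\qquad
 \sum_{e'\in E}(|e\cap e'|-1)_+\,\lambda_{e'}\le\delta\quad(e\in E).
\end{equation}
\end{definition}

Deleting a set $S$ of molecules, together with the complexes that meet it, preserves \eqref{eq:kd}.
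We write $Z_S$ for the resulting partition function, and set
\[
 z_S=Z_S/Z=G(S\text{ is free}),\qquad p_e=\lambda_ez_e=G(e\in M).
\]
For another law $Q$ on matchings, we write $q_e=Q(e\in M)$ and
\begin{equation}\label{eq:D}
 \cD(Q)=\sum_M\ \sum_{e\text{ free in }M}\Phi\big(Q(M+e)\,\big|\,\lambda_eQ(M)\big).
\end{equation}
Along the chain, $-\frac{d}{dt}H(Q_t|G)$ is the same sum with $\Phi(a|b)$ replaced by $\Phi(a|b)+\Phi(b|a)$.
Hence
\begin{equation}\label{eq:microdb}
 \frac{d}{dt}H(Q_t|G)\le-\cD(Q_t)\qquad(t>0).
\end{equation}

\begin{definition}[$N$-molecule system]\label{def:N}
Let each $X_i$ consist of $N$ points and let $\mu_i$ be uniform.
This describes any $k$ empirical measures of size $N$, with repeated points labelled separately.
The \emph{$N$-molecule system} is the gas on $V=X_1\sqcup\dots\sqcup X_k$ whose complexes are the tuples $e\in X$ of finite cost, with
\[
 \lambda_e=\kappa N^{1-k}e^{-c(e)/\varepsilon}=N\kappa R(\{e\}).
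\]
The \emph{mean plan} of a law $Q$ is the state $\pi[Q]$ that gives mass $q_e/N$ to $e$.
\end{definition}

This is the standard stochastic form of mass action \cite{kurtz}.
Since $(n-1)_+\le\binom n2$, and two molecules lie in at most $N^{k-2}$ common complexes, it is a $(\kappa,\delta)$-gas with
\begin{equation}\label{eq:deltaN}
 \delta=k^2\kappa/N .
\end{equation}
Each complex contains exactly one molecule of the first species, so $Z\le(1+\kappa)^N$.

\subsection{Assumptions}
Unless stated otherwise, we assume only that $c$ is measurable and nonnegative.
No topology, moment bound or convexity is used, and infinite costs are allowed.

\section{Results}

\subsection{Entropy decay of the assembly kinetics}

Call $a=(a_1,\dots,a_k)$ \emph{regular} if each $\log a_i$ is bounded, and define the dual functional
\[
 C(a)=|s_a|-\kappa|R|+\sum_i\int(a_i-1-\log a_i)\,d\mu_i .
\]

\begin{lemma}[Duality gap]\label{lem:gap}
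For every state $\pi$ with free fractions $m$, and every regular $a$,
\begin{equation}\label{eq:gap}
 F(\pi)+C(a)=H(\pi|s_a)+\sum_iH(m_i\mu_i|a_i\mu_i).
\end{equation}
\end{lemma}
\begin{proof}
Changing the reference measures gives
\begin{align*}
 H(\pi|s_a)&=H(\pi|\kappa R)+|s_a|-\kappa|R|-\sum_i\int\log a_i\,d\pi^i,\\
 H(m_i\mu_i|a_i\mu_i)&=H(m_i\mu_i|\mu_i)+\int(a_i-1)\,d\mu_i-\int m_i\log a_i\,d\mu_i .
\end{align*}
Add these identities and use $\pi^i+m_i\mu_i=\mu_i$.
\end{proof}

\begin{lemma}[Existence and de Bruijn identity]\label{lem:db}
For every state $\pi_0$, equation \eqref{eq:kinetics} has a unique global solution in the set of states that is $C^1$ in total variation.
Its free fractions satisfy $m_i(t)\ge(1-e^{-(1+\kappa)t})/(1+\kappa)$.
If $F(\pi_0)<\infty$, then $t\mapsto F(\pi_t)$ is continuous on $[0,\infty)$, and
\begin{equation}\label{eq:db}
 \frac{d}{dt}F(\pi_t)=-I(\pi_t)\qquad(t>0).
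\end{equation}
\end{lemma}
\begin{proof}
On states, the map $\pi\mapsto s_m$ is $k\kappa$-Lipschitz in total variation, which gives uniqueness.
Taking marginals in \eqref{eq:kinetics} gives the closed system
\begin{equation}\label{eq:monomer}
 \partial_tm_i=1-m_i-\kappa\,m_iT_i(m),\qquad
 T_i(m)(x_i)=\int e^{-c(x)/\varepsilon}\prod_{j\ne i}m_j(x_j)\,\mu_j(dx_j).
\end{equation}
To solve it, truncate the arguments of $T_i$ to $[0,1]$.
The equation is then locally Lipschitz on bounded measurable functions, and $0\le T_i\le1$.
At each point it reads $\dot m_i=1-(1+\kappa T_i)m_i$, so $m_i$ stays in $[0,1]$ and obeys the stated lower bound.
Hence the truncation is inactive and the solution is global.
Now set
\[
 \pi_t=e^{-t}\pi_0+\int_0^te^{-(t-\tau)}s_{m(\tau)}\,d\tau.
\]
The function $n_i=m_i+d\pi_t^i/d\mu_i$ solves $\dot n_i=1-n_i$ with $n_i(0)=1$.
So $m(t)$ is the tuple of free fractions of $\pi_t$, and $\pi_t$ solves \eqref{eq:kinetics}.

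Suppose $F(\pi_0)<\infty$.
Write $\rho_t=d\pi_t/d(\kappa R)$ and $\sigma_t=\bigotimes_im_i(t)$, so that $\dot\rho=\sigma-\rho$ and $\rho_t\le\rho_0+1$.
On compact subintervals of $(0,\infty)$, both $\rho_t$ and $\sigma_t$ are bounded away from zero.
Since $(\rho_0+2)\log(\rho_0+2)\in L^1(R)$, dominated convergence gives the continuity of $F(\pi_t)$ and allows differentiation for $t>0$.
Using $\dot m_i\mu_i=-(\partial_t\pi)^i$, we find
\begin{align*}
 \frac{d}{dt}F(\pi_t)&=\kappa\int(\sigma-\rho)\log\rho\,dR+\sum_i\int\dot m_i\log m_i\,d\mu_i\\
 &=\kappa\int(\sigma-\rho)(\log\rho-\log\sigma)\,dR=-I(\pi_t).\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Universal logarithmic Sobolev inequality]\label{thm:lsi}
The free energy has a unique minimizer $\pi_\kappa$.
Its free fractions satisfy $m_i^\kappa\ge1/(1+\kappa)$ and $\pi_\kappa=s_{m^\kappa}$.
For every state $\pi$, the excess free energy is
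\begin{equation}\label{eq:excess}
 \cH(\pi):=F(\pi)-F(\pi_\kappa)=H(\pi|\pi_\kappa)+\sum_iH(m_i\mu_i|m_i^\kappa\mu_i),
\end{equation}
and it satisfies
\begin{equation}\label{eq:lsi}
 \cH(\pi)\le H(\pi|s_m)\le I(\pi).
\end{equation}
Consequently $\cH(\pi_t)\le e^{-t}\cH(\pi_0)$ along \eqref{eq:kinetics}.
For each $k$, $\kappa$ and $t$, the factor $e^{-t}$ is the smallest one valid for all data.
\end{theorem}
\begin{proof}
The states that are absolutely continuous with respect to $R$ form a closed convex subset of $L^1(R)$, and $F(0)<\infty$.
The argument of \S\ref{sec:eot} applies to $F$ and gives a unique minimizer $\pi_\kappa$.
By \eqref{eq:db}, the solution started at $\pi_\kappa$ stays there.
Hence $\pi_\kappa=s_{m^\kappa}$, and the lower bound on $m^\kappa$ follows from Lemma~\ref{lem:db}.
Applying \eqref{eq:gap} with $a=m^\kappa$ to $\pi$ and to $\pi_\kappa$, and subtracting, gives \eqref{eq:excess}.

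For any regular $a$, \eqref{eq:gap} shows that $F(\pi_\kappa)+C(a)\ge0$.
Therefore
\[
 \cH(\pi)\le F(\pi)+C(a)=H(\pi|s_a)+\sum_iH(m_i\mu_i|a_i\mu_i).
\]
Take $a_i=\max(m_i,1/n)$.
Each term of the sum is at most $1/n$.
Since $s_a\ge s_m$, we also have $H(\pi|s_a)\le H(\pi|s_m)+|s_a|-|s_m|$.
Letting $n\to\infty$ proves \eqref{eq:lsi}, and the decay follows from \eqref{eq:db}.

For optimality, take $c=0$ and Lebesgue measure on $X_i=[0,1]$.
Then $\pi_\kappa=(1-\bar m)\mu$, where $1-\bar m=\kappa\bar m^k$.
Let $\nu_n$ be the uniform probability measure on the union of the $n$ diagonal cubes of side $1/n$, and let $\pi_0=(1-\bar m)\nu_n$.
The free fractions do not move, so $\pi_t=e^{-t}\pi_0+(1-e^{-t})\pi_\kappa$.
It follows that
\[
 \cH(\pi_0)=(1-\bar m)(k-1)\log n,\qquad \cH(\pi_t)\ge e^{-t}\cH(\pi_0)-\log2 .
\]
Let $n\to\infty$.
\end{proof}

The dissipation also decays, by an identity that needs no curvature or moment hypothesis (compare \cite[Theorem 3]{ss}).

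\begin{corollary}[Bakry--\'Emery identity]
If $F(\pi_0)<\infty$, then for $t>0$
\[
 \frac{d}{dt}H(\pi_t|s_{m(t)})=-I(\pi_t)-\sum_i\int\frac{(\partial_tm_i)^2}{m_i}\,d\mu_i\le-H(\pi_t|s_{m(t)}).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:gap}, $H(\pi|s_m)=F(\pi)+C(m)$.
By \eqref{eq:monomer}, the derivative of $C$ with respect to $m_i$ is $\kappa T_i(m)+1-1/m_i=-\partial_tm_i/m_i$.
Combine this with \eqref{eq:db}.
\end{proof}

\begin{remark}\label{rem:sinkhorn}
The complexes descend the primal functional $F$, while the free molecules follow the Fisher--Rao gradient flow of the dual functional $C$.
In the variables $a_i=\kappa^{1/k}m_i$ and $\tau=\kappa^{1/k}t$, equation \eqref{eq:monomer} becomes
\[
 \partial_\tau a_i=1-a_iT_i(a)-\kappa^{-1/k}a_i .
\]
This is a relaxation towards the Sinkhorn update $a_i=1/T_i(a)$, with a small leak.
When binding is strong, a scarce population of free molecules thus performs a fast Sinkhorn-type computation, while the complexes still turn over at unit rate.
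This is why Theorem~\ref{thm:lsi} is compatible with the lower bounds for Sinkhorn's algorithm.
\end{remark}

\subsection{Strong binding and the Schr\"odinger bridge}

Let $\eta_\kappa=1-|\pi_\kappa|=\int m_i^\kappa d\mu_i$ be the fraction of molecules left unbound at equilibrium.
Each marginal of $\pi_\kappa$ is at distance exactly $\eta_\kappa$ from its target.

\begin{theorem}[Strong-binding limit]\label{thm:limit}
Suppose $J_*<\infty$.
Then $\eta_\kappa\le(J_*+k)/\log\kappa$ for $\kappa>1$, and
\begin{equation}\label{eq:limit}
 H(\pi_*|\pi_\kappa)+k\eta_\kappa=\int_\kappa^\infty\eta_{\kappa'}\frac{d\kappa'}{\kappa'}\ \longrightarrow\ 0\qquad(\kappa\to\infty).
\end{equation}
If $c$ is bounded, then $H(\pi_*|\pi_\kappa)\le k\,(e^{\norm{c}_\infty/\varepsilon}/\kappa)^{1/k}$.
\end{theorem}
\begin{proof}
Up to a constant depending on $\kappa$, the free energy equals
\[
 \tilde F_\kappa(\pi)=J(\pi)+(1-|\pi|)(1+\log\kappa)+\sum_i\int\phi(m_i)\,d\mu_i .
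\]
The free fractions of $\pi_*$ vanish, so $\tilde F_\kappa(\pi_*)=J_*+k$.
By \eqref{eq:excess},
\begin{equation}\label{eq:g}
 0\le H(\pi_*|\pi_\kappa)+k\eta_\kappa=J_*+k-\tilde F_\kappa(\pi_\kappa).
\end{equation}
Since $|R|\le1$, Jensen's inequality gives $J(\pi)\ge|\pi|\log|\pi|\ge|\pi|-1$.
Thus $\tilde F_\kappa(\pi_\kappa)\ge\eta_\kappa\log\kappa$, which proves the bound on $\eta_\kappa$.

For $\kappa\ge1$, Jensen's inequality also gives
\[
 J(\pi_\kappa)+k\phi(\eta_\kappa)\le\tilde F_\kappa(\pi_\kappa)\le J_*+k.
\]
So the $\pi_\kappa$ lie in a weakly compact subset of $L^1(R)$.
As $\eta_\kappa\to0$, every weak limit point is a coupling, and hence $\liminf J(\pi_\kappa)\ge J_*$.
Since $\phi(0)=1$, the quantity \eqref{eq:g} tends to zero.
Moreover, $\min\tilde F_\kappa$ is a minimum of affine functions of $\log\kappa$.
It is therefore concave in $\log\kappa$, with supergradient $\eta_\kappa$, and integration gives \eqref{eq:limit}.

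If $c$ is bounded, then $1\ge|s_{m^\kappa}|\ge\kappa e^{-\norm{c}_\infty/\varepsilon}\eta_\kappa^k$.
Insert this in \eqref{eq:limit}.
\end{proof}

For bounded costs, a variant of the reaction avoids the limit in $\kappa$.
Let a complex break at the Arrhenius rate $e^{c/\varepsilon}$, and let the fragments reassemble at once and at random.
This gives
\begin{equation}\label{eq:exchange}
 \partial_t\pi=g-r,\qquad r=e^{c/\varepsilon}\pi,\qquad g=|r|^{1-k}\,r^1\otimes\dots\otimes r^k .
\end{equation}
For $c=0$ and $k=2$, this is the simplest of the recombination equations whose entropy production is studied in \cite{caputo}.

\begin{theorem}[Exact solution by partner exchange]\label{thm:exchange}
Let $c$ be bounded, and let $\pi_0$ be a coupling with $\log(d\pi_0/d\mu)$ bounded, for example $\pi_0=\mu$.
Then \eqref{eq:exchange} has a unique global solution in $L^\infty(\mu)$.
It consists of couplings, and
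\[
 H(\pi_t|\pi_*)\le J(\pi_t)-J_*\le e^{-t}\big(J(\pi_0)-J_*\big).
\]
\end{theorem}
\begin{proof}
The right side of \eqref{eq:exchange} is locally Lipschitz on the open set of densities in $L^\infty(\mu)$ that are bounded away from zero.
Its marginals vanish, so the local solution consists of couplings.
Hence $|r|$ and $dr^i/d\mu_i$ lie in $[1,e^{\norm{c}_\infty/\varepsilon}]$, and $dg/d\mu$ lies between two fixed positive constants.
By the equation, $d\pi_t/d\mu$ also stays between two positive constants, so the solution is global.

The function $\log(dg/d\mu)$ is a sum of bounded functions of one coordinate, so it integrates to zero against $g-r$.
As $d\pi/dR=dr/d\mu$, we obtain
\[
 \frac{d}{dt}J(\pi_t)=\int\log\frac{dr}{dg}\,d(g-r)\le-H(r|g).
\]
Put $s=e^{-c/\varepsilon}g$.
Since $\log(ds/dR)=\log(dg/d\mu)$, the difference $H(\cdot|s)-J$ is constant on couplings.
Therefore
\[
 J(\pi_t)-J_*=H(\pi_t|s)-H(\pi_*|s)\le\int\phi\Big(\frac{dr}{dg}\Big)e^{-c/\varepsilon}\,dg\le H(r|g).
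\]
Gr\"onwall's lemma and \eqref{eq:csiszar} finish the proof.
\end{proof}

\subsection{Entropy decay of the microscopic system}

We now turn to the main result.

\begin{theorem}[Microscopic logarithmic Sobolev inequality]\label{thm:micro}
Consider a $(\kappa,\delta)$-gas with $\kappa\ge1$ and $\delta\le e^{-8k}$.
Every law $Q$ on matchings satisfies
\begin{equation}\label{eq:micro}
 \alpha\,H(Q|G)\le\cD(Q),\qquad\alpha=\Big(1+\frac{\log(e\kappa)}{\log(1/\delta)}\Big)^{-4k}.
\end{equation}
Hence $H(Q_t|G)\le e^{-\alpha t}H(Q_0|G)$.
In particular, \eqref{eq:intro2} holds for the $N$-molecule system whenever $\kappa\ge1$ and $N\ge k^2e^{8k}\kappa$.
\end{theorem}

With $\alpha=1$, inequality \eqref{eq:micro} has the form of Wu's inequality for Poisson measures \cite{wu}.
The theorem says that exclusion between complexes costs almost nothing in this inequality, even when most molecules are bound.

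The proof uses four lemmas.
The first is an instance of the discrete Brascamp--Lieb inequality of \cite{cw}, and we include its proof by the Bochner method \cite{bcdp,gobel}.
The feature we need is that fields on single molecules contribute no error and may be arbitrarily large.

\begin{lemma}[Approximate concavity]\label{lem:hess}
In a $(\kappa,\delta)$-gas, choose a nonempty set $S_e\subseteq e$ for each $e\in E$.
For $x\in[0,\infty)^E$ and $b\in[0,\infty)^V$, let
\[
 \cZ(x,b)=\sum_M\ \prod_{e\in M}x_e\prod_{u\notin\bigcup_{e\in M}S_e}(1+b_u),
\]
where the sum is over those $M\subseteq E$ for which the sets $S_e$, $e\in M$, are pairwise disjoint.
If $x_e\le\lambda_e/(2\delta)$ for all $e$, then in every direction $(\dot x,\dot b)$,
\[
 D^2\log\cZ\,[(\dot x,\dot b),(\dot x,\dot b)]\le2\delta\sum_{e\in E}\frac{\dot x_e^2}{\lambda_e}\,\partial_{x_e}\log\cZ .
\]
\end{lemma}
\begin{proof}
Enlarge the index set to $E\sqcup V$, with $S_u=\{u\}$ and $x_u=b_u$ for $u\in V$.
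Then $\cZ$ is the partition function of disjoint subfamilies of $(S_j)$ with activities $x_j$.
By continuity we may assume that all $x_j>0$.
Let $P$ be the Gibbs measure of this enlarged gas and $L$ its generator.

Put $w_e=\delta/\lambda_e$ and $w_u=0$, so that $x_jw_j\le1/2$ for all $j$.
For any real vector $a$,
\begin{equation}\label{eq:conflict}
 \sum_{i,j:\,S_i\cap S_j\ne\emptyset}a_ia_j
 =\sum_{u\in V}\Big(\sum_{j:\,u\in S_j}a_j\Big)^2-\sum_{e,e'\in E}(|S_e\cap S_{e'}|-1)_+\,a_ea_{e'}
 \ge-\sum_jw_ja_j^2 .
\end{equation}
The last step uses \eqref{eq:kd} and $2|a_ea_{e'}|\le a_e^2\lambda_{e'}/\lambda_e+a_{e'}^2\lambda_e/\lambda_{e'}$.

Let $h_j=\dot x_j/x_j$ and $f(M)=\sum_{j\in M}h_j$, and solve $-Lg=f-\E_Pf$.
When $S_j$ is free in $M$, write $\nabla_jg(M)=g(M+j)-g(M)$.
Let $L_j$ be the generator of the gas with $S_j$ deleted.
Subtracting the equations for $g$ at $M+j$ and at $M$ gives
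\[
 h_j=-L_j\nabla_jg(M)+\nabla_jg(M)+\sum_{\substack{i:\ S_i\text{ free in }M\\ S_i\cap S_j\ne\emptyset}}x_i\nabla_ig(M).
\]
Multiply by $P(M)x_j\nabla_jg(M)$ and sum over all pairs $(M,j)$ with $S_j$ free in $M$.
The left side becomes the Dirichlet form $\E_P[f(-Lg)]=\Var_Pf$.
The first term on the right contributes a nonnegative amount, because the restriction of $P$ to $\{S_j\text{ free}\}$ is reversible for $L_j$.
We bound the last term by \eqref{eq:conflict} and obtain
\[
 \Var_Pf=\sum_{M,j}P(M)x_jh_j\nabla_jg\ \ge\ \sum_{M,j}P(M)x_j(1-x_jw_j)(\nabla_jg)^2 .
\]
Since $P(S_j\text{ free})=\partial_j\log\cZ$, the Cauchy--Schwarz inequality now yields
\[
 \Var_Pf\le\sum_j\frac{x_jh_j^2}{1-x_jw_j}\,\partial_j\log\cZ .
\]
Finally, differentiating $\log\cZ(xe^{sh})$ twice at $s=0$ gives
\[
 \Var_Pf=\sum_jx_jh_j^2\,\partial_j\log\cZ+D^2\log\cZ[\dot x,\dot x].
\]
Subtract the sum and use $1-x_jw_j\ge1/2$.
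\end{proof}

The next lemma says that the law of mass action holds at equilibrium, complex by complex, with an error that does not depend on $\kappa$.

\begin{lemma}[Molecular chaos]\label{lem:chaos}
In a $(\kappa,\delta)$-gas with $\delta\le1/16$, every $e\in E$ satisfies
\[
 \Big|\log\frac{z_e}{\prod_{u\in e}z_u}\Big|\le\frac32k^2\sqrt\delta .
\]
\end{lemma}
\begin{proof}
We claim that for distinct molecules $u,v$,
\begin{equation}\label{eq:pair}
 \big|\log(z_{\{u,v\}}/z_v)-\log z_u\big|\le3\sqrt\delta .
\end{equation}
In words, deleting $v$ changes $\log z_u$ by at most $3\sqrt\delta$.
For $e=\{u_1,\dots,u_n\}$, the number $z_e$ is the product over $j$ of the probabilities that $u_j$ is free after $u_1,\dots,u_{j-1}$ have been deleted.
So $\binom n2$ applications of \eqref{eq:pair}, each in a gas with some molecules deleted, give the lemma.

To prove \eqref{eq:pair}, work in the gas with $u$ deleted, and define
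\[
 \Lambda=\sum_{e\ni u}\lambda_e\mathbf 1\{e\setminus\{u\}\text{ is free}\},\qquad\chi=\mathbf 1\{v\text{ is free}\}.
\]
For $\tau\ge0$, let $\E_\tau$ be the expectation in this gas after the activities of the complexes containing $v$ are multiplied by $e^{-\tau}$.
This reweights the measure by $e^{\tau\chi}$.
Put $y(\tau)=1+\E_\tau\Lambda$ and $\beta(\tau)=\E_\tau\chi$.
Then $y'=\Cov_\tau(\Lambda,\chi)$ and $\beta'=\beta(1-\beta)$.
The recursion $Z=Z_u+\sum_{e\ni u}\lambda_eZ_e$ gives $y(0)=1/z_u$.
The same recursion with $v$ deleted gives
\[
 0\le y(\infty)-z_v/z_{\{u,v\}}\le\sum_{e\ni u,v}\lambda_e\le\delta .
\]

Apply Lemma~\ref{lem:hess} with $S_e=e\setminus\{u\}$ and $b=\dot b=0$.
For $e\ni u$, take $x_e=0$ and $\dot x_e=\lambda_e$.
For the other $e$, let $x_e$ be the activity used in $\E_\tau$, and let $\dot x_e=0$.
The lemma bounds the Hessian by $2\delta\,\E_\tau\Lambda$.
This Hessian equals $\Var_\tau\Lambda$ minus the contribution to $\E_\tau\Lambda^2$ of the pairs $e,e'\ni u$ with $|e\cap e'|\ge2$.
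By \eqref{eq:kd}, that contribution is at most $\delta\,\E_\tau\Lambda$.
Hence $\Var_\tau\Lambda\le3\delta(y-1)$, and
\[
 |(\log y)'|\le\frac{\sqrt{3\delta(y-1)}}{y}\sqrt{\beta(1-\beta)}\le\frac{\sqrt{3\delta}}2\sqrt{\beta(1-\beta)} .
\]
We have $\int_0^\infty\sqrt{\beta(1-\beta)}\,d\tau\le\int_0^1(\beta(1-\beta))^{-1/2}d\beta<3.15$.
Thus $\log y$ varies by at most $2.75\sqrt\delta$.
Since $z_v/z_{\{u,v\}}\ge1$, the left side of \eqref{eq:pair} is at most $2.75\sqrt\delta+\delta\le3\sqrt\delta$.
\end{proof}

Lemma~\ref{lem:hess} gives no information once an activity is multiplied by more than $1/(2\delta)$.
We now pass this barrier.
Write
\[
 \psi(y)=\frac{e^{2\delta(y-1)}-1}{2\delta},\qquad
 A=\exp\Big(k\min(1,\kappa)+\frac32k^2\sqrt\delta\Big).
\]
We will use that $\psi(0)\le-1+\delta$ and that
\begin{equation}\label{eq:psi}
 \psi(y)\le y-1+2\delta(y-1)^2\qquad\text{for }0\le y\le1/(2\delta).
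\end{equation}

\begin{lemma}[Laplace transform at arbitrary fields]\label{lem:laplace}
In a $(\kappa,\delta)$-gas with $\delta\le1/16$, let $0\le y_e\le1/(2\delta)$, and let $\hat y_e\ge0$ be arbitrary.
Then
\[
 \log\E_G\prod_{e\in M}(y_e+\hat y_e)\le\sum_ep_e\big(\psi(y_e)+A\hat y_e\big).
\]
\end{lemma}
\begin{proof}
Take $S_e=e$ in Lemma~\ref{lem:hess}, fix $b\in[0,\infty)^V$, and consider the path
\[
 x_e(s)=\lambda_e\Big(1+\frac1{2\delta}\log\big(1+2\delta s\,\psi(y_e)\big)\Big),\qquad b(s)=sb,\qquad0\le s\le1 .
\]
Each $x_e$ moves monotonically from $\lambda_e$ to $y_e\lambda_e$, so the lemma applies along the path.
Moreover, $\dot x_e(0)=\lambda_e\psi(y_e)$ and $\ddot x_e=-2\delta\dot x_e^2/\lambda_e$.
This acceleration cancels the upper bound on the Hessian, so $s\mapsto\log\cZ(x(s),b(s))$ is concave.
Comparing it with its tangent at $s=0$ gives
\begin{equation}\label{eq:tangent}
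 \cZ(y\lambda,b)\le Z\exp\Big(B+\sum_uz_ub_u\Big),\qquad B=\sum_ep_e\psi(y_e).
\end{equation}

Let $Z_S(y\lambda)$ be the partition function with $S$ deleted and with activities $y_e\lambda_e$.
Keeping only the matchings in which $S$ is free, we get
\[
 \cZ(y\lambda,b)\ge Z_S(y\lambda)\prod_{u\in S}(1+b_u).
\]
Choose $1+b_u=1/z_u$ on $S$ and $b_u=0$ elsewhere.
Then \eqref{eq:tangent} gives, for every $S\subseteq V$,
\begin{equation}\label{eq:extract}
 Z_S(y\lambda)\le Ze^B\prod_{u\in S}z_ue^{1-z_u}.
\end{equation}
We have $1-z_u=\sum_{e\ni u}p_e\le\min(1,\kappa)$.
So Lemma~\ref{lem:chaos} gives $\lambda_e\prod_{u\in e}z_ue^{1-z_u}\le Ap_e$.
Now expand $\prod_{e\in M}(y_e+\hat y_e)$ according to the set $M'$ of complexes that contribute the factor $\hat y_e$.
Applying \eqref{eq:extract} with $S=\bigcup M'$ yields
\begin{align*}
 \E_G\prod_{e\in M}(y_e+\hat y_e)&=\frac1Z\sum_{M'}Z_{\bigcup M'}(y\lambda)\prod_{e\in M'}\hat y_e\lambda_e\\
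 &\le e^B\sum_{M'}\prod_{e\in M'}Ap_e\hat y_e\le\exp\Big(B+A\sum_ep_e\hat y_e\Big).\qedhere
\end{align*}
\end{proof}

Step \eqref{eq:extract} bounds a coefficient of a log-concave polynomial by one of its values, in the manner of Gurvits's capacity method \cite{gurvits}.
It costs a bounded amount for each strongly favored complex.
The entropy needed to favor a complex that strongly is of order $\log(1/\delta)$, so the relative loss is small.
This gives entropic independence, a notion introduced in \cite{ajkpv}, with a constant close to $1$.

\begin{lemma}[Almost sharp entropic independence]\label{lem:ei}
In a $(\kappa,\delta)$-gas with $\delta\le e^{-8k}$, every law $Q$ on matchings satisfies
\[
 (1-\zeta)\sum_e\Phi(q_e|p_e)\le H(Q|G),\qquad
 \zeta=\zeta(\kappa,\delta)=\frac{7k\min(1,\kappa)}{3\log(1/\delta)}+2k\sqrt\delta\le\frac13 .
\]
\end{lemma}
\begin{proof}
Let $\ell=\log(1/\delta)\ge8k\ge16$.
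Then $\zeta\le7/24+2ke^{-4k}\le1/3$.
Put $r_e=q_e/p_e$.
The Gibbs variational principle and Lemma~\ref{lem:laplace} give
\[
 H(Q|G)\ge\sum_ep_e\big[r_e\log(y_e+\hat y_e)-\psi(y_e)-A\hat y_e\big],
\]
with the convention $0\log0=0$.
It suffices to choose $y_e$ and $\hat y_e$ so that each bracket is at least $(1-\zeta)\phi(r_e)$.

If $r=r_e\le\delta^{-1/2}$, take $y_e=r$ and $\hat y_e=0$.
By \eqref{eq:psi}, the bracket is at least $\phi(r)-2\delta(r-1)^2$.
On $(0,\delta^{-1/2}]$ we have $\phi''\ge\sqrt\delta$, so $(r-1)^2\le2\phi(r)/\sqrt\delta$.
The loss is at most $4\sqrt\delta\,\phi(r)\le\zeta\phi(r)$.

If $r>\delta^{-1/2}$, take $y_e=0$ and $\hat y_e=r/A$.
The bracket is at least
\[
 \phi(r)-r\log A-\delta\ge\phi(r)-r\big(k\min(1,\kappa)+2k^2\sqrt\delta\big).
\]
Here $\phi(r)\ge r(\ell/2-1)\ge3r\ell/7$.
Since $\ell\ge8k$, the loss is again at most $\zeta\phi(r)$.
\end{proof}

It remains to pass from Lemma~\ref{lem:ei} to the dynamics.
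We use the thinning localization of \cite{cfyz,ce}, as is done in \cite{cccyz,cw}, and keep track of the accumulated error.

\begin{proof}[Proof of Theorem~\ref{thm:micro}]
We may assume $Q>0$.
Indeed, $\cD$ is convex and $\cD(G)=0$, so the general case follows by applying the result to $(1-s)Q+sG$ and letting $s\to0$.

Draw $M$ from $Q$, and hide each of its complexes independently with probability $\theta\in[0,1]$.
Let $U$ be the visible part.
Let $\bar Q_\theta$ be the law of $U$, and $Q^{\theta,U}$ the conditional law of the hidden part.
Define $\bar G_\theta$ and $G^{\theta,U}$ in the same way from $G$.
Then $G^{\theta,U}$ is the Gibbs measure with $\bigcup U$ deleted and with activities $\theta\lambda_e$.
For $\theta>0$, this is a $(\theta\kappa,\theta\delta)$-gas.
By the chain rule,
\[
 h(\theta):=\sum_U\bar Q_\theta(U)H(Q^{\theta,U}|G^{\theta,U})=H(Q|G)-H(\bar Q_\theta|\bar G_\theta).
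\]
The function $h$ is continuous on $[0,1]$ and smooth on $[0,1)$, with $h(0)=0$ and $h(1)=H(Q|G)$.

From $\bar Q_\theta(U)=(1-\theta)^{|U|}\sum_{M\supseteq U}Q(M)\theta^{|M\setminus U|}$ we obtain
\[
 (1-\theta)\,\partial_\theta\bar Q_\theta(U)=\sum_{e\text{ free in }U}\bar Q_\theta(U+e)-|U|\,\bar Q_\theta(U),
\]
and the same equation holds for $\bar G_\theta$.
Differentiating the relative entropy therefore gives
\begin{equation}\label{eq:hprime}
 h'(\theta)=\frac1{1-\theta}\sum_U\bar Q_\theta(U)\sum_{e\text{ free in }U}
 \Phi\Big(\frac{\bar Q_\theta(U+e)}{\bar Q_\theta(U)}\,\Big|\,\frac{\bar G_\theta(U+e)}{\bar G_\theta(U)}\Big).
\end{equation}
At $\theta=0$, this says that $h'(0)=\cD(Q)$.
For $0<\theta<1$, the two ratios in \eqref{eq:hprime} equal $(1-\theta)/\theta$ times the probabilities that $e$ is present under $Q^{\theta,U}$ and under $G^{\theta,U}$.
Since $\Phi$ is homogeneous of degree one, Lemma~\ref{lem:ei} yields
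\[
 \theta h'(\theta)\le\frac{h(\theta)}{1-\zeta(\theta\kappa,\theta\delta)}\le\Big(1+\frac32\zeta(\theta\kappa,\theta\delta)\Big)h(\theta).
\]
Apply Gr\"onwall's lemma to $h(\theta)/\theta$, which tends to $\cD(Q)$ as $\theta\to0$.
With $\theta=e^{-s}$ and $\ell=\log(1/\delta)$, we get
\[
 H(Q|G)\le\cD(Q)\exp\Big(\frac{7k}2\int_0^\infty\frac{\min(1,\kappa e^{-s})}{\ell+s}\,ds+6k\sqrt\delta\Big).
\]
The function $\min(1,\kappa e^{-s})$ is at most $1$ and has integral $\log(e\kappa)$, and $1/(\ell+s)$ is decreasing.
So the integral in the exponent is at most
\[
 \int_0^{\log(e\kappa)}\frac{ds}{\ell+s}=\log\Big(1+\frac{\log(e\kappa)}{\ell}\Big).
\]
This logarithm is at least $1/(\ell+1)$, and $12\sqrt\delta=12e^{-\ell/2}\le1/(\ell+1)$ for $\ell\ge16$.
The exponent is therefore at most $4k\log(1+\log(e\kappa)/\ell)$, which proves \eqref{eq:micro}.
Exponential decay follows from \eqref{eq:microdb}, and \eqref{eq:deltaN} gives $\alpha=\alpha_N$.
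\end{proof}

The constant is precise enough to locate the mixing time.

\begin{corollary}[Universal cutoff]\label{cor:cutoff}
Fix $k$, and consider any sequence of $N$-molecule systems with $1\le\kappa\le N^{o(1)}$ and $\norm{c}_\infty/\varepsilon\le N^{o(1)}$.
Let $d_N(t)=\frac12\max_{Q_0}\norm{Q_t-G}_1$.
For every $\gamma\in(0,1)$,
\[
 d_N\big((1-\gamma)\log N\big)\to1,\qquad d_N\big((1+\gamma)\log N\big)\to0 .
\]
The optimal constant in \eqref{eq:micro} tends to $1$ along every such sequence.
\end{corollary}
\begin{proof}
Every $Q_0$ satisfies
\[
 H(Q_0|G)\le\max_M\log\frac1{G(M)}\le N\Big(\log(1+\kappa)+(k-1)\log N+\frac{\norm{c}_\infty}\varepsilon\Big)=N^{1+o(1)}.
\]
Since $\alpha_N\to1$, the second limit follows from \eqref{eq:intro2} and Pinsker's inequality.

For the first limit, start from a matching $M_0$ with $N$ complexes.
The number of these that have never broken by time $(1-\gamma)\log N$ is binomial with mean $N^\gamma$, so it exceeds $N^\gamma/2$ with probability tending to one.
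At equilibrium, $\E_G|M\cap M_0|\le\sum_{e\in M_0}\lambda_e\le\kappa$, so $G(|M\cap M_0|\ge N^\gamma/2)\to0$.

Finally, if the optimal constant stayed above some number greater than $1$ along a subsequence, the proof of the second limit would contradict the first.
\end{proof}

\begin{remark}\label{rem:necessary}
Some restriction of the form $\kappa=O(N)$ is necessary.
Let $k=2$, and let $c\in\{0,\infty\}$ split the molecules into complete $2\times2$ blocks, with $\lambda=\kappa/N$.
In one block, let $f=1$ on the nonempty subsets of one perfect matching, let $f=-1$ on those of the other, and let $f(\emptyset)=0$.
The ratio of the Dirichlet form of $f$ to its variance is $4\lambda/(4\lambda+2\lambda^2)$.
An entropy decay rate is at most twice the spectral gap, so here it is at most $4/(2+\kappa/N)$.
\end{remark}

We finish by combining the two scales.
The macroscopic inequality \eqref{eq:lsi} serves as a stability estimate, which turns the approximate mass action of Lemma~\ref{lem:chaos} into an error bound.

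\begin{corollary}[The finite system solves the transport problem]\label{cor:accuracy}
Start the $N$-molecule system with all molecules free, where $\kappa\ge1$ and $N\ge k^2e^{8k}\kappa$.
Let $\pi_\kappa$ be the equilibrium of Theorem~\ref{thm:lsi} for the marginals of Definition~\ref{def:N}.
Then, for every cost,
\begin{equation}\label{eq:accuracy}
 \norm{\pi[Q_t]-\pi_\kappa}_1\le\sqrt{3\log(1+\kappa)}\;e^{-\alpha_Nt/2}+3k^3\sqrt{\kappa/N}.
\end{equation}
A single trajectory $M_t$ satisfies, for every $f:X\to[-1,1]$,
\[
 \E\Big|\frac1N\sum_{e\in M_t}f(e)-\int f\,d\pi_\kappa\Big|\le2\Big(e^{-\alpha_Nt}\log(1+\kappa)+\frac1N\Big)^{1/2}+3k^3\sqrt{\kappa/N}.
\]
\end{corollary}
\begin{proof}
The free fractions $m$ of the state $\pi[G]$ are the numbers $z_u$, so
\[
 \frac{d\pi[G]}{ds_m}(e)=\frac{z_e}{\prod_{u\in e}z_u}.
\]
By Lemma~\ref{lem:chaos}, the logarithm $\xi_e$ of this ratio satisfies $|\xi_e|\le\xi:=\frac32k^3\sqrt{\kappa/N}\le1$.
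By \eqref{eq:excess} and \eqref{eq:lsi},
\[
 H(\pi[G]|\pi_\kappa)\le H(\pi[G]|s_m)=\frac1N\sum_ep_e(\xi_e-1+e^{-\xi_e})\le\xi^2 .
\]
Pinsker's inequality gives $\norm{\pi[G]-\pi_\kappa}_1\le3k^3\sqrt{\kappa/N}$.
Next, $H(Q_0|G)=\log Z\le N\log(1+\kappa)$.
So Lemma~\ref{lem:ei} and Theorem~\ref{thm:micro} give
\[
 H(\pi[Q_t]|\pi[G])\le\frac3{2N}H(Q_t|G)\le\frac32e^{-\alpha_Nt}\log(1+\kappa).
\]
A second use of Pinsker's inequality proves \eqref{eq:accuracy}.

For the last claim, let $W=\sum_{e\in M}f(e)-\sum_ep_ef(e)$.
Lemma~\ref{lem:laplace} with $y_e=e^{\pm\tau f(e)}$ and $\hat y_e=0$, together with \eqref{eq:psi} and $\sum_ep_e\le N$, gives $\E_Ge^{\tau|W|}\le2e^{N\tau^2}$ for $0<\tau\le1$.
By the Gibbs variational principle,
\[
 \E_{Q_t}|W|\le\frac{H(Q_t|G)+1}{\tau}+N\tau .
\]
Take $\tau^2=(H(Q_t|G)+1)/N$ if this is at most $1$, and use $|W|\le2N$ otherwise.
In both cases, $\E_{Q_t}|W|\le2\sqrt{N(H(Q_t|G)+1)}$.
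Divide by $N$ and add the bound on $\norm{\pi[G]-\pi_\kappa}_1$.
\end{proof}

\section{Applications}

\begin{example}[Stopping without estimating a constant]
The stopping heuristic of \cite{ss} requires an estimate of a log-Sobolev constant.
For the assembly kinetics, that constant is known.
If all molecules start free, then \eqref{eq:excess} and $m_i^\kappa\ge1/(1+\kappa)$ give $\cH(\pi_0)\le k\log(1+\kappa)$.
Suppose $c$ is bounded, fix a tolerance $\tau\in(0,1)$, and choose
\[
 \kappa=e^{\norm{c}_\infty/\varepsilon}\Big(\frac{8k}{\tau^2}\Big)^k,\qquad t=\log\frac{8k\log(1+\kappa)}{\tau^2}.
\]
Theorems~\ref{thm:lsi} and~\ref{thm:limit}, with Pinsker's inequality, give $\norm{\pi_t-\pi_*}_1\le\tau$.
Thus the binding energy $\varepsilon\log\kappa$ needs to exceed the largest cost only by $\varepsilon k\log(8k/\tau^2)$.
The waiting time, measured in lifetimes of a complex, grows only as $\log(1/\varepsilon)$.
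\end{example}

\begin{example}[Coupling several snapshots]
Suppose $k$ samples of size $N$ are to be coupled under a bounded cost with no special structure.
One sweep of the multi-marginal Sinkhorn algorithm reads all $N^k$ entries of the cost.
The $N$-molecule system can be simulated as follows.
At rate $\kappa N$, draw a uniform tuple and, if it is free, bind it with probability $e^{-c/\varepsilon}$.
Break each complex at rate $1$.
Up to time $t$, this uses at most $\kappa Nt$ cost evaluations and $N(2t+1)$ reactions in expectation.
Fix $k$, $\norm{c}_\infty/\varepsilon$ and a tolerance.
By Corollary~\ref{cor:accuracy} and Theorem~\ref{thm:limit}, for all large $N$, an expected $O(N)$ evaluations produce a random matching whose mean plan is within that tolerance of the full optimal tensor in total variation.
The implied constant does not depend on the dimension of the data, but it is exponential in $\norm{c}_\infty/\varepsilon$.
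\end{example}

\section{Discussion}

Reversible binding gives a positive answer to the question of \cite{ss} about natural systems.
No molecule has access to a marginal, a potential or a normalizing constant.
The cost enters only through the probability that a collision succeeds.
Nevertheless, the rate equation and the finite stochastic system both relax within a logarithmic number of bond lifetimes, whatever the geometry of the transport problem.

The difficulty of low-temperature transport has not disappeared.
It has moved from the relaxation time into the binding constant and the size of the system.
In general, our bounds require $\kappa$ to be exponential in $\norm{c}_\infty/\varepsilon$, and Remark~\ref{rem:necessary} shows that a uniform rate then requires $N$ to be at least of order $\kappa$.
So these results do not give a faster digital algorithm at small $\varepsilon$.
In a physical vessel, where collisions occur in parallel and molecules are plentiful, the same tradeoff may be favorable.

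Three questions remain.
First, our lower bound $\alpha_N$ decays like a power of $1/\log N$ when $\kappa$ is proportional to $N$, and we have not determined whether the optimal constant is at least $1-o(1)$ under the single condition $\kappa/N\to0$.
Second, for $k\ge3$ a real complex assembles through intermediates, which may create kinetic traps that \eqref{eq:reaction} does not have.
Third, the equation in Remark~\ref{rem:sinkhorn} is of Sinkhorn type but is not the Sinkhorn flow of \cite{ss}, whose driving force is logarithmic in the marginal error.
We have not derived that particular flow from a particle system.

\begin{thebibliography}{99}

\bibitem{leonard} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1533--1574.

\bibitem{ss} A. Srinivasan and J.-J. Slotine. Thermodynamic structure of the Sinkhorn flow. arXiv preprint, October 2025; version of January 2026.

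\bibitem{cdv} L. Chizat, A. Delalande and T. Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

\bibitem{ccgt} A. Chiarini, G. Conforti, G. Greco and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

\bibitem{wang} G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

\bibitem{bd} A. BenAbdallah and M. Dlala. Nonlocal Onsager operators and entropy dissipation for finite-state Schr\"odinger bridges. arXiv:2606.11513.

\bibitem{clp} G. Conforti, D. Lacker and S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598.

\bibitem{hj} F. Horn and R. Jackson. General mass action kinetics. \emph{Arch. Rational Mech. Anal.} 47 (1972), 81--116.

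\bibitem{dirks} R. M. Dirks, J. S. Bois, J. M. Schaeffer, E. Winfree and N. A. Pierce. Thermodynamic analysis of interacting nucleic acid strands. \emph{SIAM Rev.} 49 (2007), 65--88.

\bibitem{cs} E. Choo and A. Siow. Who marries whom and why. \emph{J. Polit. Econ.} 114 (2006), 175--201.

\bibitem{gopal} M. Gopalkrishnan. A scheme for molecular computation of maximum likelihood estimators for log-linear models. In \emph{DNA Computing and Molecular Programming (DNA 22)}, Springer, 2016.

\bibitem{mhm} A. Mielke, J. Haskovec and P. A. Markowich. On uniform decay of the entropy for reaction--diffusion systems. \emph{J. Dynam. Differential Equations} 27 (2015), 897--928.

\bibitem{dft} L. Desvillettes, K. Fellner and B. Q. Tang. Trend to equilibrium for reaction-diffusion systems arising from complex balanced chemical reaction networks. \emph{SIAM J. Math. Anal.} 49 (2017), 2666--2709.

\bibitem{kac} M. Kac. Foundations of kinetic theory. In \emph{Proc. Third Berkeley Symposium on Mathematical Statistics and Probability}, vol. III, 1956, 171--197.

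\bibitem{cccyz} X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

\bibitem{gobel} A. G\"obel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

\bibitem{bcdp} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232 (2006), 222--258.

\bibitem{cw} Z. Chen and S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994.

\bibitem{ccz} X. Chen, Z. Chen and X. Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.

\bibitem{my} T. Miao and Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936.

\bibitem{syz} R. Song, Y. Yin and J. Zhao. Counting hypergraph matchings up to uniqueness threshold. \emph{Inform. and Comput.} 266 (2019), 75--96.

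\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{mielke} A. Mielke. A gradient structure for reaction--diffusion systems and for energy-drift-diffusion systems. \emph{Nonlinearity} 24 (2011), 1329--1346.

\bibitem{kurtz} T. G. Kurtz. The relationship between stochastic and deterministic models for chemical reactions. \emph{J. Chem. Phys.} 57 (1972), 2976--2978.

\bibitem{caputo} P. Caputo and A. Sinclair. Entropy production in nonlinear recombination models. \emph{Bernoulli} 24 (2018), 3246--3282.

\bibitem{wu} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118 (2000), 427--438.

\bibitem{gurvits} L. Gurvits. On multivariate Newton-like inequalities. In \emph{Advances in Combinatorial Mathematics}, Springer, 2009, 61--78.

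\bibitem{ajkpv} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. In \emph{Proc. STOC}, 2022, 1418--1430.

\bibitem{cfyz} X. Chen, W. Feng, Y. Yin and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. arXiv:2105.15005.

\bibitem{ce} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{Proc. FOCS}, 2022.

\end{thebibliography}

\end{document}
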